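# Hardness and Approximation of the Rockafellian Dual Value of Contingent Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the dual of the finite contingent-claim problem can be solved when its $m$ scenario probabilities are perturbed under a quadratic penalty with parameter $\theta$. Breytmann, Deride and Hernández showed that the dual value $D(\theta)$ lies between the wait-and-see value $W$ and the primal value $V$. We prove that, unless $\mathrm P=\mathrm{NP}$, a polynomial-time algorithm can remove only a vanishing fraction of this interval in the worst case. For every fixed rational $\theta>0$ and every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $D(\theta)=V$ from $D(\theta)\le W+m^{-1/2+\varepsilon}(V-W)$. It is also NP-hard to approximate $D(\theta)-W$ within a factor $m^{1-\varepsilon}$. Both results hold in arbitrage-free markets with two trading dates and equiprobable scenarios. The second exponent is optimal: for every feasible problem on an explicitly given rational scenario tree, we compute a $33m$-approximation in polynomial time. If the scenarios are equiprobable and the perturbed probabilities must sum to one, the interval $[W,V]$ can be shortened in polynomial time by a fraction $1/(24m)$, but not by $m^{-1+\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

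**Keywords.** Contingent claims, Rockafellian relaxation, duality gap, value of information, hardness of approximation.

## 1 Introduction

The writer of a contingent claim must trade so that the promised payments can be made in every market scenario. On a finite scenario tree, the search for the best such strategy is a linear program [8]. Its objective depends on probabilities that are seldom known exactly. Rockafellian relaxation addresses this by letting the optimizer modify the probabilities at a cost [11], and each relaxation comes with a dual problem [2].

Breytmann, Deride and Hernández [1] applied this framework to contingent claims, with a quadratic cost of weight $\theta$. They proved that the dual functions are stable and interpreted the multipliers as shadow prices of information. At $\theta=0$, the dual value $D(\theta)$ is the wait-and-see value $W$, so the duality gap $V-W$ is the expected value of perfect information. For $\theta>0$, they obtained the enclosure $D(\theta)\in[W,V]$ and the limit $D(\theta)\to V$ as $\theta\to\infty$ [1, Theorem 4.6 and Lemma 4.8]. They left the characterization of $D(\theta)$ open [1, Remark 4.9]. Since $W$ and $V$ are computed by linear programming, one may hope for an equally tractable description of the values in between, or at least for a much shorter enclosure.

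Several related problems are known to be intractable. Jiang and Xie [6] proved that distributionally favorable optimization is NP-hard. Ryan et al. [12] proved the same for a problem of grouping scenarios to strengthen the wait-and-see bound. Gan et al. [5, Theorem 5] showed that costly information acquisition is APX-hard in general. These results do not locate $D(\theta)$ within $[W,V]$, and we know of no earlier bound on its approximation ratio in either direction.

Our main contribution is to determine that ratio up to a factor $m^{\varepsilon}$, where $m$ is the number of scenarios. We construct arbitrage-free markets in which $D(\theta)-W$ is NP-hard to approximate within $m^{1-\varepsilon}$ (Theorem 3.4 and Corollary 3.5). The construction also makes it NP-hard to decide whether the regularization closes the whole wait-and-see gap or at most a fraction $m^{-1/2+\varepsilon}$ of it. Unless $\mathrm P=\mathrm{NP}$, the enclosure of [1] is therefore asymptotically the best that polynomial time can guarantee. A similar obstruction applies to the shadow prices.

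In the other direction, we give a deterministic polynomial-time algorithm with ratio $33m$ for arbitrary horizons and probabilities (Theorem 4.2). It also returns a multiplier that achieves this ratio. We further treat the Rockafellian of Royset, Chen and Eckstrand [11, (4.3)], whose perturbed probabilities sum to one. For it, with equiprobable scenarios, we determine up to a factor $m^\varepsilon$ the fraction of $[W,V]$ that can be removed (Corollary 3.5 and Theorem 4.3).

The reduction starts from the coloring gap of Feige and Kilian [4], as derandomized by Zuckerman [14]. Treating a color class as a signal is an idea used by Dughmi and Xu [3] for public persuasion. Graph products and fractional vertex covers are standard tools. Here the hedging constraints enforce the covers, and the product makes the scenarios carrying those constraints a small part of the tree. The bounds in Theorem 4.3 use group subproblems, in the spirit of [12, 13].

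### 1.1 Preliminaries

We write $[m]:=\{1,\dots,m\}$, $e_j$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\Delta$ for the probability simplex in $\mathbb R^m$. Vector inequalities are componentwise, and $u^+,u^-$ are the positive and negative parts of $u$. For $J\subset[m]$, the vector $p^J$ agrees with $p$ on $J$ and vanishes elsewhere, and $p(J):=\sum_{j\in J}p_j$. An *interval of indices* is a set of consecutive elements of $[m]$. All random vectors take finitely many values.

For a simple graph, $\alpha$ is the independence number and $\chi$ is the chromatic number. The only hardness result we import is the following.

**Theorem 1.1** (Feige–Kilian [4], Zuckerman [14]). *For every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\chi\le N^\eta$ from $N$-vertex graphs with $\alpha\le N^\eta$.*

This gap is established in the proof of [14, Theorem 1.2], using the fractional chromatic number. That number differs from $\chi$ by a factor of at most $1+\ln N$ [10].

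## 2 Market model and dual problem

We use the model of [1]. A risk-free asset and $k$ risky assets have strictly positive, arbitrage-free prices $S_0,\dots,S_{T+1}$ on a finite scenario tree. The claim has cash flows $G_0>0$ and $G_t<0$ for $1\le t\le T$. The feasible set $\mathcal X$ consists of the adapted strategies $X=(X_0,\dots,X_T)\ge0$ such that
$$
\langle S_0,X_0\rangle\le G_0,\qquad \langle S_t,X_t-X_{t-1}\rangle\le G_t\quad(1\le t\le T).
$$
It is a polytope, which we assume to be nonempty. The $m$ terminal nodes have probabilities $p\in\Delta$. With $j^-$ the parent of node $j$, put
$$
g_j(X):=-\langle S_{T+1}(j),X_T(j^-)\rangle,\qquad \omega_j:=\min_{X\in\mathcal X}g_j(X).
$$
The primal and wait-and-see values are
$$
V:=\min_{X\in\mathcal X}\langle p,g(X)\rangle,\qquad W:=\langle p,\omega\rangle .
$$

For $\theta>0$, the dual function and dual value of [1, Case 1.2], written in terms of the perturbed weights $q$, are
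$$
\psi(y):=\inf_{q\ge0,\ X\in\mathcal X}\Big\{\langle q,g(X)\rangle+\frac\theta2\|q-p\|^2-\langle y,q-p\rangle\Big\},\qquad D(\theta):=\sup_{y\in\mathbb R^m}\psi(y).
$$
Restricting $q$ to $\Delta$ defines the *normalized* dual function $\psi^\Delta$ and its supremum $D^\Delta(\theta)$. In all algorithmic statements, the tree is listed node by node and the data, including $\theta$, are rational.

For $q\ge0$, define
$$
L(q):=\min_{X\in\mathcal X}\langle q,g(X)-\omega\rangle,\qquad c(q):=L(q)+\frac\theta2\|q-p\|^2 .
$$
The function $L$ is nonnegative, nondecreasing, concave and positively homogeneous, hence superadditive. It satisfies $L(e_j)=0$ and $L(p)=V-W$, and it can be evaluated by linear programming. Substitution gives
$$
\psi(\omega+z)-W=\inf_{q\ge0}\{c(q)-\langle z,q-p\rangle\}, \tag{1}
$$
and likewise for $\psi^\Delta$ with $q\in\Delta$. Taking $z=0$ for the lower bound and $q=p$ for the upper bound shows that $W\le D(\theta)\le D^\Delta(\theta)\le V$. When $V>W$, the fractions of the gap closed by regularization are
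$$
\rho:=\frac{D(\theta)-W}{V-W},\qquad \rho^\Delta:=\frac{D^\Delta(\theta)-W}{V-W}.
$$

**Lemma 2.1** (Elementary bounds). *Let $Q\ge0$ be a random vector in $\mathbb R^m$.*

*(i) If $\mathbb EQ\ge p$, then $D(\theta)-W\le\mathbb Ec(Q)$. If $\mathbb EQ=p$ and $Q\in\Delta$, then $D^\Delta(\theta)-W\le\mathbb Ec(Q)$.*

*(ii) Let $d(y):=\sum_jp_j|y_j-\omega_j|$. If $\mathbb EQ=p$, then for every $y$,*
$$
\psi(y)-W-\frac\theta2\|p\|^2\le\min\{d(y),\ 4\,\mathbb Ec(Q)-d(y)\}.
$$

*(iii) Let $p_{\min}$ be the smallest positive entry of $p$. For every $q\ge0$,*
$$
c(q)\ge\kappa:=\min\{(V-W)/2,\ \theta p_{\min}^2/8\}.
$$

*Proof.* (i) If $\mathbb EQ=p$, evaluate (1), or its normalized version, at $q=Q$ and take expectations. If $\mathbb EQ\ge p$, first multiply each $Q_j$ by a constant $t_j\in[0,1]$ with $t_j\mathbb EQ_j=p_j$. This does not increase $L(Q)$, and
$$
\mathbb E(t_jQ_j-p_j)^2=t_j^2\operatorname{Var}Q_j\le\mathbb E(Q_j-p_j)^2 .
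$$

(ii) Put $z=y-\omega$. The first bound follows from $q=0$ in (1). For the second, let $Q'_j=2Q_j$ if $z_j\ge0$, and $Q'_j=0$ otherwise. Then
$$
\mathbb E\langle z,Q'-p\rangle=d(y),\qquad L(Q')\le2L(Q),\qquad \mathbb E\|Q'-p\|^2\le4\,\mathbb E\|Q-p\|^2+\|p\|^2 .
$$
Evaluate (1) at $Q'$ and take expectations.

(iii) If $q\ge p/2$, then $L(q)\ge(V-W)/2$. Otherwise, $\|q-p\|\ge p_{\min}/2$. ∎

**Remark 2.2** (Change of monetary unit). Multiplying $\theta$ and all cash flows by $\lambda>0$ multiplies $\mathcal X$, $\omega$, $V$, $W$ and $c$ by $\lambda$. The dual function becomes $y\mapsto\lambda\psi(y/\lambda)$, and similarly for $\psi^\Delta$. Thus $\rho$ and $\rho^\Delta$ do not change.

## 3 Hardness of dual valuation

### 3.1 A market associated with a graph

Fix an integer $r\ge3$. Consider a graph with vertex set $[N]$, where $N\ge4$, and edge set $\mathcal E\ne\emptyset$. Put
$$
k:=rN+1,\qquad m':=r|\mathcal E|+2k,\qquad m:=N^r+m',\qquad\delta:=\frac1{mN}.
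$$
Since $m'\le rN^2\le N^r$, we have $m'\le m/2\le N^r$.

A position in the $k$ risky assets is written $x=(\tau,x^1,\dots,x^r)$, with $\tau\in\mathbb R$ and $x^i\in\mathbb R^N$. There are $m$ equiprobable scenarios. Each scenario $j$ is specified by an affine function $w_j(x)$, which will be its terminal wealth.

- There are $N^r$ *main* scenarios, one for each $(v_1,\dots,v_r)\in[N]^r$, with
$$
w_j(x)=rN+\tau-N\sum_{i=1}^rx^i_{v_i}.
$$
- There are $m'$ *auxiliary* scenarios. For each $i\in[r]$ and $\{v,v'\}\in\mathcal E$, there is one with $w_j(x)=\delta(x^i_v+x^i_{v'}-\tau)$. For each of the $k$ coordinates $x_l$ of $x$, there is one with $w_j(x)=\delta x_l$ and one with $w_j(x)=\delta(1-x_l)$.

Call the linear part $\gamma_j(x):=w_j(x)-w_j(0)$ the *gain* in scenario $j$. Let $T=1$, let the scenario be revealed at time $1$, and give the risk-free asset the constant price $1$. For $l\in[k]$, set
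$$
S_0^l=N+1,\qquad S_1^l(j)=S_2^l(j)=N+1+\gamma_j(e_l).
$$
The cash flows are $G_0=k(N+1)$ and $G_1(j)=w_j(0)-G_0$. Finally, let
$$
K:=\{x\in[0,1]^k:\ x^i_v+x^i_{v'}\ge\tau\ \text{ for all }i\in[r],\ \{v,v'\}\in\mathcal E\}.
$$

**Lemma 3.1** (Properties of the market). *The market satisfies the assumptions of Section 2, and*
$$
\min_{X\in\mathcal X}\langle q,g(X)\rangle=-\max_{x\in K}\langle q,w(x)\rangle\qquad\text{for all }q\ge0. \tag{2}
$$
*Moreover, $V-W\ge N^r/m\ge1/2$.*

*Proof.* All prices are at least $1$, and $G_1<0$ because $w_j(0)\le rN<G_0$. To find an equivalent martingale measure, start with weight $1$ on every scenario. The forms $\pm\delta x_l$ occur among the gains, so we can increase their weights until the weighted sum of all the $\gamma_j$ vanishes. Normalizing gives the measure.

Let $X\in\mathcal X$, and let $x$ be the risky part of $X_0$. Then
$$
0\le-g_j(X)\le\langle S_1(j),X_0\rangle+G_1(j)\le w_j(x).
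$$
For the auxiliary scenarios, these inequalities force $x\in K$. Conversely, every $x\in K$ costs at most $G_0$ and has $w(x)\ge0$. Hold the remaining capital in the risk-free asset, and move all wealth to that asset at time $1$. This gives $X\in\mathcal X$ with $g(X)=-w(x)$, which proves (2).

By (2), $L(q)$ is the minimum over $x\in K$ of the $q$-weighted sum of the *regrets* $\max_Kw_j-w_j(x)$. In an auxiliary scenario, $0\le w_j\le2\delta$ on $K$, so both regret and gain are at most $2\delta$. In a main scenario, the maximum $rN+1$ is attained by setting $x^i_{v_i}=0$ for every $i$ and all other coordinates equal to $1$. The regret is therefore
$$
1-\tau+N\sum_{i=1}^rx^i_{v_i}. \tag{3}
$$
Its average over the main scenarios is $1-\tau+\sum_{i,v}x^i_v$. This is at least $1$ because the graph has an edge. Hence $L(p)\ge N^r/m$. ∎

**Lemma 3.2** (Gains at extreme points). *Every gain is at most $1$ on $K$. Each nonzero extreme point of $K$ is of one of the following types.*

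*(a) All but at most $\alpha^r$ main scenarios have gain at most $-1$.*

*(b) No main scenario has positive gain, and at least $N^{r-1}$ of them have gain at most $-1$.*

*Proof.* The first assertion is immediate. If $\tau=1$, each set $I_i:=\{v:x^i_v<1/2\}$ is independent. A main scenario outside $I_1\times\dots\times I_r$ has gain at most $1-N/2\le-1$, so (a) holds.

Suppose that $\tau<1$. Multiply all coordinates smaller than $1$, including $\tau$, by a common factor close to $1$. An edge constraint whose two vertex coordinates are below $1$ is preserved by homogeneity. Every other edge constraint is slack. The point thus stays in $K$, and extremality forces all these coordinates to vanish. Hence $\tau=0$ and $x^i_v=1$ for some $i$ and $v$. The $N^{r-1}$ main scenarios with $v_i=v$ have gain at most $-N$, so (b) holds. ∎

### 3.2 Bounds on the dual value

**Proposition 3.3** (Colorings and independent sets). *Let $A:=\alpha^r$, $C:=\chi^r$ and $1\le\theta\le m/2$.*

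*(i) There is a random vector $Q\in\Delta$ with $\mathbb EQ=p$ and $\mathbb Ec(Q)\le(2\theta C/m)(V-W)$. Consequently, $\rho\le\rho^\Delta\le2\theta C/m$.*

*(ii) We have $\rho\ge1-4A/\theta$.*

*(iii) If $\theta\ge4\sqrt{Am}$, then $\rho=1$.*

*(iv) If $\theta\ge16(A+m')$, then $\rho^\Delta=1$.*

*Proof.* (i) Take a proper coloring with $\chi$ colors. The products of $r$ color classes partition the main scenarios into $C$ blocks. Let the auxiliary scenarios form one more block. Choose a block $J$ with probability $|J|/m$, and let $Q$ be the uniform distribution on $J$. Then $\mathbb EQ=p$ and
$$
\mathbb E\|Q-p\|^2=\sum_J\frac{|J|}m\cdot\frac1{|J|}-\frac1m=\frac Cm. \tag{4}
$$
For a main block $I_1\times\dots\times I_r$, take $\tau=1$ and let $x^i$ be the indicator of $[N]\setminus I_i$. This point belongs to $K$ and, by (3), has zero regret throughout the block. The auxiliary block has probability at most $1/2$, and $L(Q)\le2\delta$ on it. Thus
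$$
\mathbb Ec(Q)\le\delta+\frac{\theta C}{2m}\le\frac{\theta C}m .
$$
Now apply $V-W\ge1/2$ and Lemma 2.1(i).

(ii) Evaluate $\psi$ at $y=-w(0)$. Since $0\in K$, we have $-\langle p,w(0)\rangle\ge V$, and (2) gives
$$
V-D(\theta)\le\sup_{x\in K,\ q\ge0}\Big\{\langle q,\gamma(x)\rangle-\frac\theta2\|q-p\|^2\Big\}. \tag{5}
$$
The same inequality holds for $D^\Delta$ with $q\in\Delta$. By linearity, we may restrict $x$ to extreme points, and $x=0$ contributes zero.

For fixed $x$, the supremum over $q\ge0$ equals $\sum_jh(\gamma_j(x))$, where
$$
h(t):=\max_{s\ge0}\Big\{st-\frac\theta2\Big(s-\frac1m\Big)^2\Big\}.
$$
The function $h$ is convex and nondecreasing. Since $\theta\le m/2$,
$$
h(0)=0,\qquad h(1)=\frac1m+\frac1{2\theta}\le\frac1\theta,\qquad h(-1)=-\frac\theta{2m^2}.
$$
The auxiliary scenarios contribute at most $m'h(2\delta)\le2\delta m'h(1)\le1/(N\theta)$. By Lemma 3.2, at a point of type (a),
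$$
\sum_jh(\gamma_j(x))\le\frac{2A}\theta-(N^r-A)\frac\theta{2m^2}, \tag{6}
$$
and at a point of type (b),
$$
\sum_jh(\gamma_j(x))\le\frac1{N\theta}-N^{r-1}\frac\theta{2m^2}\le\frac1N\Big(\frac1\theta-\frac\theta{4m}\Big). \tag{7}
$$
Both bounds are at most $2A/\theta$. Dividing by $V-W\ge1/2$ proves (ii).

(iii) From $16Am\le\theta^2\le m^2/4$ we obtain $A\le m/64$, and hence $N^r-A\ge m/4$. The right side of (6) is then at most $2A/\theta-\theta/(8m)\le0$. The right side of (7) is also nonpositive, so (5) gives $D(\theta)=V$.

(iv) Let $q\in\Delta$, and let $x$ be an extreme point with $\langle q,\gamma(x)\rangle>0$. We must show that $\langle q,\gamma(x)\rangle\le\frac\theta2\|q-p\|^2$.

For type (a), let $U$ be the set of scenarios with gain above $-1$. Then $|U|\le A+m'\le\theta/16$ and $\langle q,\gamma(x)\rangle\le2q(U)-1\le1$. In particular $q(U)>1/2$, and the Cauchy–Schwarz inequality yields
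$$
\frac\theta2\|q-p\|^2=\frac\theta2\Big(\|q\|^2-\frac1m\Big)\ge\frac\theta2\Big(\frac1{4|U|}-\frac1m\Big)\ge2-\frac14>1.
$$

For type (b), let $U$ consist of $N^{r-1}$ scenarios with gain at most $-1$. Then $\langle q,\gamma(x)\rangle\le2\delta-q(U)$. Hence $q(U)<2\delta\le p(U)/2$, because $p(U)=N^r\delta$. Since $\theta\ge32$,
$$
\frac\theta2\|q-p\|^2\ge16\,\frac{p(U)^2}{4|U|}=\frac{4N^{r-1}}{m^2}\ge2\delta .\qquad∎
$$

### 3.3 Limits of polynomial-time valuation

**Theorem 3.4** (Hardness of locating the dual value). *Fix a rational $\theta>0$ and $\varepsilon>0$. Consider arbitrage-free markets with $T=1$, $m$ equiprobable scenarios, at most $m^\varepsilon$ assets, and $V>W$. On this class, it is NP-hard to distinguish*

*(i) $\rho\le m^{-a}$ from $\rho\ge1-m^{-b}$, for any fixed $a,b>0$ with $a+b<1$;*

*(ii) $\rho\le m^{-a}$ from $\rho=1$, for any fixed $a\in(0,1/2)$;*

*(iii) $\rho^\Delta\le m^{-a}$ from $\rho^\Delta=1$, for any fixed $a\in(0,1)$.*

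*Proof.* In (ii), set $b=1/2$. In (iii), take any $b\in(0,1-a)$. Choose $\eta>0$, a rational $\beta$ and an integer $r\ge3$ such that
$$
b+\eta<\beta<1-a-\eta,\qquad 2/r<\min\{\eta,\varepsilon\}.
$$
We reduce from Theorem 1.1. Edgeless graphs and graphs of bounded size can be decided directly, so assume that $\mathcal E\neq\emptyset$ and that $N$ is large. Build the market of Section 3.1, which takes polynomial time because $r$ is fixed. Use at first the parameter $\vartheta:=\lceil m^\beta\rceil$. For large $N$,
$$
\vartheta\le m/2,\qquad k+1\le m'\le rm^{2/r}\le\min\{m^\eta,m^\varepsilon\}.
$$

If $\chi\le N^\eta$, then $C\le m^\eta$. Proposition 3.3(i) gives $\rho\le\rho^\Delta\le4m^{\beta+\eta-1}\le m^{-a}$.

If $\alpha\le N^\eta$, then $A\le m^\eta$. Proposition 3.3(ii) gives $1-\rho\le4m^{\eta-\beta}\le m^{-b}$. Also $\vartheta\ge32m^\eta\ge16(A+m')$, so $\rho^\Delta=1$. When $b=1/2$, we have in addition $\vartheta\ge4m^{(1+\eta)/2}\ge4\sqrt{Am}$, so $\rho=1$.

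Finally, multiply the cash flows by $\theta/\vartheta$. By Remark 2.2, the same conclusions hold at the prescribed parameter $\theta$. ∎

We record two further properties of this reduction, both unaffected by the rescaling. Since $\|p\|^2=1/m$ and $\vartheta/m\le m^{-a}$, it always gives
$$
\frac\theta2\|p\|^2\le m^{-a}(V-W). \tag{8}
$$
When $\chi\le N^\eta$, it also gives $\mathbb Ec(Q)\le m^{-a}(V-W)$ for the vector $Q$ of Proposition 3.3(i). In that case, Lemma 2.1(ii) yields
$$
\psi(y)\ge W\quad\Longrightarrow\quad d(y)\le5m^{-a}(V-W). \tag{9}
$$

### 3.4 Enclosures and shadow prices

**Corollary 3.5** (Inapproximability). *Fix a rational $\theta>0$ and $\varepsilon\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, none of the following can be computed in polynomial time on the class of markets in Theorem 3.4:*

*(i) a number $F$ with $m^{-1+\varepsilon}F\le D(\theta)-W\le F$;*

*(ii) a multiplier $y$ with $\psi(y)-W\ge m^{-1+\varepsilon}(D(\theta)-W)$;*

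*(iii) an interval of length at most $(1-m^{-1/2+\varepsilon})(V-W)$ containing $D(\theta)$;*

*(iv) an interval of length at most $(1-m^{-1+\varepsilon})(V-W)$ containing $D^\Delta(\theta)$;*

*(v) a vector $y$ with $\sum_jp_j|y_j-y^*_j|\le(\frac12-\varepsilon)(V-W)$ for some maximizer $y^*$ of $\psi$.*

*Proof.* The quantities $V$, $W$ and $d(y)$ are computable in polynomial time. We show that, for large $m$, each output separates the first case of the reduction ($\chi\le N^\eta$) from the second ($\alpha\le N^\eta$).

(i) Take $a=1-\varepsilon/2$ and $b=\varepsilon/4$. Then $F\le m^{-\varepsilon/2}(V-W)$ in the first case, and $F\ge(V-W)/2$ in the second.

(ii) Use the same $a$ and $b$. In the first case, (9) applies. In the second, Lemma 2.1(ii) and (8) give
$$
d(y)\ge\big(\tfrac12m^{-1+\varepsilon}-m^{-a}\big)(V-W)>5m^{-a}(V-W).
$$

(iii)–(iv) Use parts (ii) and (iii) of Theorem 3.4, with $a=(1-\varepsilon)/2$ and $a=1-\varepsilon/2$, respectively. The interval contains $V$ exactly in the second case.

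(v) Maximizers exist, because $\psi$ is upper semicontinuous and tends to $-\infty$ at infinity by Lemma 2.1(ii). Use Theorem 3.4(ii) with $a=1/4$. In the first case, (9) applies to $y^*$, so $d(y)<(V-W)/2$.

In the second case, $\psi(y^*)=V$. For a primal solution $X^*$, the function
$$
q\mapsto\langle q,g(X^*)\rangle+\frac\theta2\|q-p\|^2-\langle y^*,q-p\rangle
$$
is then minimized over $q\ge0$ at the interior point $p$. Its gradient vanishes there, so $y^*=g(X^*)$ and $d(y^*)=V-W$. Hence $d(y)>(V-W)/2$. ∎

The proof of (v) shows that it is NP-hard to tell whether the optimal shadow prices are close to the perfect-information values $\omega$ or equal to the values $g(X^*)$ of an uninformed optimal strategy.

**Remark 3.6** (Economic interpretation). By (1), $D^\Delta(\theta)-W$ is the value at $p$ of the convex envelope of $c$ restricted to $\Delta$. It is therefore the minimum of $\mathbb Ec(Q)$ over random posteriors $Q$ with mean $p$, as in the concavification method of [7]. Thus $V-D^\Delta(\theta)$ is the best net gain of a writer who can buy a signal at the cost $\frac\theta2\mathbb E\|Q-p\|^2$, a quadratic attention cost as in [9], and who must still hedge in every scenario. By Theorem 3.4(iii), it is NP-hard to decide whether learning nothing is optimal or some signal earns, net of its cost, a fraction $1-m^{-1+\varepsilon}$ of the value of perfect information.

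## 4 Polynomial-time bounds on the dual value

### 4.1 Arbitrary probabilities

We now match parts (i) and (ii) of Corollary 3.5 by replacing the orthant of perturbed weights with a set of polynomial size. The construction rests on one observation. A perturbation pays for each scenario whose weight it halves. Once the scenarios are sorted by probability, this payment also bounds, up to a factor of order $m$, the cost of treating the following run of scenarios as a separate group.

Assume for now that $V>W$ and $p_1\ge\dots\ge p_m>0$. In particular, $m\ge2$. With $\kappa$ from Lemma 2.1(iii), let $\sigma$ be the largest power of $1/2$ such that $\theta m^2\sigma^2\le\kappa$. Then $\sigma\le p_m$. Put $\Sigma:=\{0,\sigma,2\sigma,4\sigma,\dots,1\}$. Let $\mathcal Q$ be the set of all vectors
$$
p^H+\frac m{|J|}\,p^J+m\,s\,e_j, \tag{10}
$$
where $H$ is an initial segment of $[m]$, $J$ is an interval of indices, $j\in[m]$ and $s\in\Sigma$. Both $H$ and $J$ may be empty, and the middle term is zero when $J=\emptyset$. The set $\mathcal Q$ has $O(m^4|\Sigma|)$ elements, which is polynomial in the input length.

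**Lemma 4.1** (Splitting a perturbation). *If $0\le q_j\le p_j+1/2$ for all $j$, there are $q^1,\dots,q^m\in\mathcal Q$ such that*
$$
\frac1m\sum_{j=1}^mq^j\ge2q-p,\qquad\frac1m\sum_{j=1}^mc(q^j)\le33m\,c(q).
$$

*Proof.* Put $u:=q-p$ and $B:=\{j:q_j<p_j/2\}$, so that $\|p^B\|^2\le4\|u^-\|^2$. Let $H$ be the longest initial segment disjoint from $B$. Call the maximal intervals of $[m]\setminus(H\cup B)$ *runs*. Each run is immediately preceded by its own element of $B$. If $H\neq[m]$, the first index after $H$ also belongs to $B$. Since $p$ is sorted,
$$
\sum_{J\text{ run}}\frac{\|p^J\|^2}{|J|}\le\|p^B\|^2,\qquad\|p-p^H\|^2\le m\|p^B\|^2. \tag{11}
$$

Let $s_j$ be the least element of $\Sigma$ with $s_j\ge2u_j^+$. Then $s_j=0$ if $u_j\le0$, and always $s_j\le\max\{\sigma,4u_j^+\}$. Define $q^j$ by (10), using this $H$, the number $s_j$, and the run $J$ containing $j$. Take $J=\emptyset$ if $j$ lies in no run.

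Each run $J$ is used $|J|$ times. The average $\bar q$ of the $q^j$ therefore satisfies $\bar q_j=0$ for $j\in B$ and $\bar q_j=p_j+s_j$ otherwise. We claim that
$$
2q-p\le\bar q\le4q.
$$
On $B$, this holds because $2q_j-p_j<0$. Outside $B$, the lower bound follows from $s_j\ge2u_j$. For the upper bound, $\bar q_j=p_j\le2q_j$ if $u_j\le0$, and $\bar q_j\le2p_j+4u_j\le4q_j$ if $u_j>0$. Concavity, monotonicity and homogeneity of $L$ now give
$$
\frac1m\sum_jL(q^j)\le L(\bar q)\le4L(q).
$$

The vector $q^j-p$ is the difference of the nonnegative vectors $\frac m{|J|}p^J+ms_je_j$ and $p-p^H$. Its squared norm is thus at most the sum of their squared norms. Averaging and using (11), we obtain
$$
\begin{aligned}
\frac1m\sum_j\|q^j-p\|^2&\le\|p-p^H\|^2+2m\sum_{J\text{ run}}\frac{\|p^J\|^2}{|J|}+2m\sum_js_j^2\\
&\le12m\|u^-\|^2+32m\|u^+\|^2+2m^2\sigma^2 .
\end{aligned}
$$
Hence the average of $c(q^j)$ is at most $32m\,c(q)+\theta m^2\sigma^2$. The last term is at most $\kappa\le c(q)$. ∎

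**Theorem 4.2** (Approximation of the dual problem). *For every feasible rational instance with $\theta>0$, one can compute in deterministic polynomial time a number $F\ge0$ and a multiplier $y$ such that*
$$
W+\frac F{33m}\le\psi(y)\le D(\theta)\le W+F\le V.
$$

*Proof.* If $V=W$, take $F=0$ and $y=\omega$. If $p_j=0$, set $y_j=\omega_j$. Since $c$ is nondecreasing in such a coordinate $q_j$, the infimum in (1) may then be taken with $q_j=0$. We may thus discard these coordinates, which only decreases $m$, and sort the others.

Evaluate $c$ on $\mathcal Q$ and solve the linear program
$$
F:=\min\Big\{\sum_{f\in\mathcal Q}\pi_f\,c(f):\ \pi\ge0,\ \sum_f\pi_f=1,\ \sum_f\pi_f\,f\ge p\Big\}.
$$
Since $p\in\mathcal Q$, we have $0\le F\le V-W$. Lemma 2.1(i) gives $D(\theta)\le W+F$. The dual linear program provides $z\ge0$ such that
$$
c(f)-\langle z,f-p\rangle\ge F\qquad\text{for all }f\in\mathcal Q. \tag{12}
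$$
All these computations take polynomial time.

Let $z_j$ be the largest coordinate of $z$, and apply (12) to $f=me_j\in\mathcal Q$. As $L(e_j)=0$, we obtain $(m-1)z_j\le\frac\theta2(m^2+1)$, and hence $z_j\le2\theta m$. Every coordinate of $\zeta:=2z/(33m)$ is therefore below $\theta/2$. It follows that $c(q)-\langle\zeta,q-p\rangle$ is nondecreasing in each $q_j$ once $q_j\ge p_j+1/2$. Its infimum over $q\ge0$ can thus be taken over the box of Lemma 4.1.

For $q$ in that box, average (12) over $q^1,\dots,q^m$. Since $z\ge0$,
$$
F\le33m\,c(q)-2\langle z,q-p\rangle=33m\big(c(q)-\langle\zeta,q-p\rangle\big).
$$
By (1), the multiplier $y:=\omega+\zeta$ satisfies $\psi(y)\ge W+F/(33m)$. ∎

### 4.2 Equiprobable scenarios

For equal probabilities, a shortest-path computation suffices. It bounds the normalized dual value as well.

**Theorem 4.3** (Bounds from consecutive groups). *For every feasible rational instance with $\theta>0$ and $p_j=1/m$ for all $j$, one can compute in deterministic polynomial time a number $F\ge0$ such that*
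$$
W+\frac F{24m}\le D(\theta)\le D^\Delta(\theta)\le W+F\le V.
$$
*In particular, both dual values lie in a computable interval of length at most $\big(1-\frac1{24m}\big)(V-W)$.*

*Proof.* Give each nonempty interval of indices $J$ the cost $\ell(J):=L(p^J)+\theta/(2m)$. Let $\Phi(i)$ be the least total cost of a partition of $[i]$ into intervals. It is computed from
$$
\Phi(0)=0,\qquad\Phi(i)=\min_{0\le i'<i}\big\{\Phi(i')+\ell(\{i'+1,\dots,i\})\big\}.
$$
Put $F:=\Phi(m)-\theta/(2m)$. The partition with one part shows that $F\le V-W$. For an optimal partition, let $Q$ be uniform on the part $J$ with probability $|J|/m$. The calculation in (4) gives $\mathbb Ec(Q)=F$, so $D^\Delta(\theta)\le W+F$.

If $\kappa=(V-W)/2$, then $\psi(\omega)\ge W+F/2$ by Lemma 2.1(iii), and the proof is complete. Otherwise, $c(q)\ge\theta/(8m^2)$ for all $q\ge0$.

Deleting the last index of a partition does not increase its cost. Hence $z_j:=m(\Phi(j)-\Phi(j-1))\ge0$. We have $\langle z,p\rangle=\Phi(m)\ge F$, and the recursion gives $\langle z,p^J\rangle\le\ell(J)$ for every nonempty interval $J$. For singletons, this reads $z_j\le\theta/2$.

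Given $q\ge0$, put $u:=q-p$ and $B:=\{j:q_j<p_j/2\}$. Then $|B|\le4m^2\|u^-\|^2$. On $B$ we have $2q_j-p_j<0$, while for every $j$,
$$
2q_j-p_j=\frac1m+2u_j\le\frac3m+\frac m2(u_j^+)^2 .
$$
The complement of $B$ is a disjoint union of at most $|B|+1$ intervals $J$. By superadditivity, their values $L(p^J)$ sum to at most $L(p^{[m]\setminus B})\le2L(q)$. Therefore
$$
\begin{aligned}
\langle z,2q-p\rangle&\le3\Big(2L(q)+(|B|+1)\frac\theta{2m}\Big)+\frac{\theta m}4\|u^+\|^2\\
&\le6L(q)+6\theta m\|u\|^2+\frac{3\theta}{2m}\le24m\,c(q).
\end{aligned}
$$
Rearranging gives $c(q)-\langle z/(12m),q-p\rangle\ge F/(24m)$. The lower bound follows from (1). ∎

## 5 Numerical example

We illustrate Proposition 3.3 with $N=100$, $r=3$ and $\theta=4100$. The two markets below have $301$ risky assets each. In both, $V-W$ lies between $0.98$ and $1$, by Lemma 3.1 and the feasibility of $x=0$.

| Graph | $m$ | Graph parameter | Fraction of the gap closed |
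|---|---|---|---|
| Complete graph | 1,015,452 | $\alpha=1$ | $\rho=1$ |
| Cycle | 1,000,902 | $\chi=2$ | $\rho<0.066$ |

Perfect information has nearly the same value in the two markets. Yet the same penalty gives strong duality in the first and leaves more than $93\%$ of the gap in the second.

## 6 Conclusions and further research

Unless $\mathrm P=\mathrm{NP}$, the optimal exponent of $m$ for approximating $D(\theta)-W$ in polynomial time is $1$. This holds both for estimating the value and for finding a multiplier. Under the same assumption, no characterization of $D(\theta)$ can be evaluated in polynomial time on all markets, and no polynomial-time method removes a fixed fraction of $[W,V]$ on all of them.

Two questions remain. For the normalized dual with equiprobable scenarios, the removable fraction of $[W,V]$ is $1/m$, up to a factor $m^\varepsilon$. For the unnormalized dual, our results only place it between $1/(33m)$ and $m^{-1/2+\varepsilon}$, and we do not determine that exponent. Second, the number of assets in our markets grows with $m$, although it can be kept below any fixed power of $m$. The reduction does not address markets with a fixed number of assets and a long horizon.
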